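# Second-Order Necessary Conditions in Optimal Control: When One Multiplier Suffices for Almost All Constraint Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal control problem with twice differentiable data, arbitrary restrictions on the controls, and finitely many endpoint equalities and inequalities is considered. Gilbert and Bernstein proved, without normality, that each critical direction has a multiplier for which the second variation is nonnegative. We show that more is true when the right-hand sides of the endpoint constraints lie outside a set of measure zero. Every solution then has either one normal multiplier that serves for all critical directions, or an abnormal multiplier whose second variation has small finite rank. Consequently, if there are at most three equality constraints, one multiplier suffices for almost all right-hand sides. With four or more, this is false, even when the control set is a cube.

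**Key Words.** Optimal control, second-order necessary conditions, accessory problem, normality, nonunique multipliers, generic properties.

## 1. Introduction

The classical accessory-problem condition says that one second variation, formed with one multiplier, is nonnegative on all critical directions. Its derivation requires a normality hypothesis. Gilbert and Bernstein (Ref. 1, Theorem 3.1) removed this hypothesis for a very general control problem; see Ref. 2 for related conditions. In their theorem, the multiplier depends on the direction, and its cost component may vanish. They left open whether one multiplier can serve for all directions. In general it cannot, even in finite dimensions (Ref. 3). Moreover, if a nonzero vector and its negative are both multipliers, their inequality is satisfied simply by choosing a sign.

Later work has narrowed the set from which the multiplier is chosen. It can be required to satisfy the minimum principle (Refs. 4 and 5). It can also be required to give a second variation whose index, on a subspace of two-sided variations, is bounded in terms of the corank of the constraints (Refs. 6–9; see Ref. 10 for a recent application). Avakov (Ref. 11) treats abnormal points by means of a modified Lagrangian. These results do not restore the classical conclusion without further hypotheses on the solution.

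It is natural to ask whether the classical conclusion holds for almost all levels of the constraints. For sufficiently smooth finite-dimensional programs, Sard's theorem gives generic uniqueness of the multiplier (Ref. 12). That theorem fails in infinite dimensions (Ref. 13), and multipliers in control problems can be nonunique and abnormal for a whole cube of levels (Theorem 3.2 below). For inequality constraints, Clarke (Ref. 14) obtained a normal multiplier at almost all levels from the monotonicity of the value function. Rockafellar (Ref. 15) related subgradients of that function to second-order conditions. Equality constraints destroy the monotonicity. In sub-Riemannian geometry, normal minimizers are known to reach a dense set of terminal points (Ref. 16), and almost-everywhere results are known for particular classes of distributions (Ref. 17).

Our objective is an almost-everywhere theorem, with equality constraints, under the assumptions of Ref. 1. The problem is stated in Section 2 and the results in Section 3. Theorem 3.1 contains the second-order condition of Ref. 1 and adds the following for almost all levels. Either the classical conclusion holds with a normal multiplier, or there is an abnormal multiplier whose second variation has rank at most $\max\{k-2,0\}$, where $k$ is the number of equality constraints. For $k\le3$, one multiplier therefore serves for all directions, with no normality or rank hypothesis on the solution. Theorem 3.2 shows that three cannot be replaced by four. To our knowledge, these results are new. On the exceptional set of levels, they add nothing to the conditions cited above.

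Section 4 contains the abstract results, and Section 5 the proofs. The measure-theoretic step adapts the classical theory of contingents (Ref. 18, Chapter IX), and the covering step uses Avakov's idea of 2-regularity. Section 6 treats control sets that are closed under switching. There, for almost all levels and in the absence of two-sided multipliers, one normal multiplier serves for variations of every order.

## 2. Statement of the Optimal Control Problem

Let $T=[t_1,t_2]$, and let $X\subset\mathbb R^n$ and $U\subset\mathbb R^m$ be open. Let $X_1$ be any subset of $X$, and let $\mathcal U$ be any set of measurable functions $T\to U$. For integers $j,k\ge0$, put $q=j+k$. The remaining data are

$$f:T\times X\times U\to\mathbb R^n,\qquad \Phi=(\phi_0,\dots,\phi_j,\psi):X\times X\to\mathbb R^{1+q},$$

where $\psi$ has $k$ components. A *process* is a pair $e=(x,u)$, with $x:T\to X$ absolutely continuous and $u\in\mathcal U$, such that

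$$x(t_1)\in X_1,\qquad \dot x(t)=f(t,x(t),u(t)),\quad\text{a.a. }t\in T. \tag{1}$$

We write $\Phi(e)$ for $\Phi(x(t_1),x(t_2))$. A *level* is a vector $c=(c_1,\dots,c_j,c_\psi)\in\mathbb R^q$.

**Optimal Control Problem OCP($c$).** Minimize $\phi_0(e)$ over all processes satisfying

$$\phi_i(e)\le c_i,\quad i=1,\dots,j,\qquad \psi(e)=c_\psi. \tag{2}$$

The problem of Ref. 1 corresponds to $X_1=X$. Conditions imposed through $X_1$, such as a fixed initial state, are not counted in $k$ and do not vary with $c$.

We give the set of processes the pseudometric

$$\max_{t\in T}|x(t)-\hat x(t)|+\int_T\min\{1,|u(t)-\hat u(t)|\}\,dt. \tag{3}$$

The resulting topology has a countable base. A *local solution* is a process that satisfies (2) and has least cost among all such processes in some neighborhood. Global solutions and strong local solutions are included.

**Assumption 2.1.** The functions $f$ and $f_x$ are measurable in $t$ and continuous in $(x,u)$. There is an integrable $\zeta$ such that $|f|+|f_x|\le\zeta(t)$ on $T\times X\times U$. The function $\Phi$ is $C^1$.

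**Assumption 2.2.** For each $t$, $f(t,\cdot,\cdot)$ is $C^2$. Its first and second derivatives are measurable in $t$ and bounded by $\zeta(t)$. The function $\Phi$ is $C^2$.

Together, these amount to the two assumptions in Section 2 of Ref. 1.

## 3. Necessary Conditions

Let $\bar e=(\bar x,\bar u)$ be a local solution of OCP($c$). A bar denotes evaluation along $\bar e$, and $I$ denotes the set of $i\in\{1,\dots,j\}$ with $\bar\phi_i=c_i$. The variations are described by three sets, which may be chosen freely:

- a convex set $\tilde X_1$ with $0\in\tilde X_1\subset X_1-\bar x(t_1)$;
- a convex set $\tilde{\mathcal U}$ of essentially bounded functions with $0\in\tilde{\mathcal U}\subset\mathcal U-\bar u$;
- a *switchable* set $\mathcal V\subset\mathcal U$. This means that replacing any $u\in\mathcal U$ by any $v\in\mathcal V$ on any subinterval gives an element of $\mathcal U$.

The empty set is always switchable. If $\mathcal U$ consists of all measurable selections of a set-valued map, we may take $\mathcal V=\mathcal U$.

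For $l=(l_0,\dots,l_j,l_\psi)\in\mathbb R^{1+q}$, put $\mathcal L(x_1,x_2,l)=l^T\Phi(x_1,x_2)$ and $\mathcal H(t,x,u,p)=p^Tf(t,x,u)$. Define $p_l$ by

$$\dot p_l=-\bar f_x^Tp_l,\qquad p_l(t_2)=\bar{\mathcal L}_{x_2}(l)^T. \tag{4}$$

Let $\Lambda$ be the convex cone of all $l$ such that

$$l_i\ge0\ \ (i\in\{0\}\cup I),\qquad l_i=0\ \ (i\in\{1,\dots,j\}\setminus I), \tag{5}$$

$$[\bar{\mathcal L}_{x_1}(l)+p_l(t_1)^T]\,\xi\ge0,\qquad \xi\in\tilde X_1, \tag{6}$$

$$\int_T\bar{\mathcal H}_u(t,p_l)\,\omega\,dt\ge0,\qquad \omega\in\tilde{\mathcal U}, \tag{7}$$

$$\int_T[\mathcal H(t,\bar x,v,p_l)-\bar{\mathcal H}(t,p_l)]\,dt\ge0,\qquad v\in\mathcal V. \tag{8}$$

The nonzero elements of $\Lambda$ are the *multipliers*. A multiplier is *normal* if $l_0>0$, and *two-sided* if $-l$ is also a multiplier. Put

$$\Lambda_0=\Lambda\cap(-\Lambda),\qquad r=\dim\Lambda_0 .$$

By (5), elements of $\Lambda_0$ have $l_0=\dots=l_j=0$. Hence $r\le k$.

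The cone $\mathcal D$ of *critical directions* consists of the pairs $h=(\eta,\omega)$ such that $\eta(t_1)\in\operatorname{cone}\tilde X_1$, $\omega\in\operatorname{cone}\tilde{\mathcal U}$, and

$$\dot\eta=\bar f_x\eta+\bar f_u\omega, \tag{9}$$

$$\bar\phi_i'\,\partial\eta\le0\ \ (i\in\{0\}\cup I),\qquad \bar\psi'\,\partial\eta=0. \tag{10}$$

Here $\partial\eta=(\eta(t_1),\eta(t_2))$. The cone $\mathcal D$ is convex, and we denote its linear span by $\mathcal Y$. On $\mathcal Y$, define the symmetric bilinear form

$$J_2(h_1,h_2;l)=\bar{\mathcal L}''(l)(\partial\eta_1,\partial\eta_2)+\int_T\bar{\mathcal H}''(t,p_l)(h_1(t),h_2(t))\,dt, \tag{11}$$

where the Hessians are taken in $(x_1,x_2)$ and $(x,u)$, respectively. We abbreviate $J_2(h,h;l)$ to $J_2(h;l)$. The classical condition is

$$J_2(h;l)\ge0\qquad\text{for all }h\in\mathcal D. \tag{12}$$

**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold. There is a set $\mathcal N\subset\mathbb R^q$ of Lebesgue measure zero, depending only on the data of Section 2, such that the following statements hold for every local solution of OCP($c$) and every choice of $\tilde X_1,\tilde{\mathcal U},\mathcal V$.

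(i) For each $h\in\mathcal D$, there is a multiplier $l$ with $J_2(h;l)\ge0$.

(ii) If $c\notin\mathcal N$, at least one of the following alternatives holds.

- **(a)** There is a normal multiplier that satisfies (12).
- **(b)** For each $h\in\mathcal Y$, there is a two-sided multiplier $l$ such that $J_2(h,g;l)=0$ for all $g\in\mathcal Y$, and $J_2(\cdot,\cdot\,;l)$ has rank at most $\max\{r-2,0\}$ on $\mathcal Y$.

(iii) If $c\notin\mathcal N$ and $r\le3$, there is a multiplier that satisfies (12). In particular, this is so whenever $c\notin\mathcal N$ and $k\le3$.

For $X_1=X$, $\tilde X_1$ a small ball, and $\mathcal V=\emptyset$, part (i) is the second-order condition of Ref. 1. Parts (ii) and (iii) are the new assertions.

**Remark 3.1.** If $r\ge1$, part (i) follows by choosing the sign of a two-sided multiplier. Thus it carries second-order information only when $r=0$. In that case, (b) is impossible. Hence, at almost all levels, whenever part (i) is informative, it holds with a single normal multiplier. The condition $r=0$ permits abnormal multipliers and does not require uniqueness.

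**Remark 3.2.** Alternative (b) is very restrictive. For $r\le2$, it gives a multiplier whose second variation vanishes identically on $\mathcal Y$. For larger $r$, one of $\pm l$ has negative index at most $\lfloor r/2\rfloor-1$. Unlike the index bounds of Refs. 6–9, this one applies to the whole span of $\mathcal D$, including its one-sided directions. It is asserted only for $c\notin\mathcal N$.

Neither alternative (b) nor the restriction $k\le3$ can be removed.

**Theorem 3.2.** Let $k\ge2$. There are data satisfying Assumptions 2.1 and 2.2, with $j=0$, $X_1$ a linear subspace, and $\mathcal U$ the set of all measurable functions into $[-1,1]^k$, having the following property. For almost every $c\in[0,1]^k$, OCP($c$) has a global solution at which, for $\tilde X_1=X_1$ and all choices of $\tilde{\mathcal U}$ and $\mathcal V$:

(i) every nonzero $l$ with $l_0\ge0$ is a multiplier;

(ii) no normal multiplier satisfies (12);

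(iii) if $k\ge4$, no multiplier satisfies (12).

The function $f$ in this theorem is smooth in $(x,u)$ and piecewise constant in $t$, with infinitely many pieces.

The exceptional set is needed even when $k=0$, as an example of a familiar type shows.

**Example 3.1.** Let $x=(a,z)\in\mathbb C\times\mathbb R$, with $\dot x=0$ and a free initial state. Minimize $z$ subject to

$$\operatorname{Re}(\varepsilon_i a^2)-\tfrac14|a|^2-z\le c_i,\qquad i=1,2,3,$$

where the $\varepsilon_i$ are the cube roots of unity. For $c=0$, the constraints imply $z\ge|a|^2/4$, so $x=0$ is optimal. Every multiplier has $l_1+l_2+l_3=l_0>0$. All variations of $a$ are critical, and on them $J_2$ has negative trace. Thus (12) fails for every multiplier.

## 4. Necessary Conditions for an Abstract Optimization Problem

Let $E$ be an arbitrary subset of $\mathbb R\times\mathbb R^q$. Write $y=(y_0,\pi y)$ for its points, and put $b_0=(1,0)$.

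**Abstract Optimization Problem AOP($c$).** Minimize $y_0$ subject to $y\in E$ and $\pi y=c$.

A point that solves AOP($c$) for some $c$ is called a *lowest point* of $E$. An open subset of $E$ contains no lowest point.

A vector $w$ is an *inner direction* at $y$ if it has a neighborhood $W$ such that $y+\epsilon W\subset E$ for all small $\epsilon>0$. It is *weakly inner* if this inclusion holds along some sequence $\epsilon\downarrow0$.

We use four standard facts (Ref. 19). A real Lipschitz function on a subset of $\mathbb R^q$ has a Lipschitz extension to $\mathbb R^q$. Lipschitz maps are differentiable almost everywhere. Almost every point of a closed set is a density point of that set. Finally, a Lipschitz map $\mathbb R^q\to\mathbb R^q$ sends null sets, and also the set where its derivative is singular, to null sets.

**Theorem 4.1.** There is a null set $\mathcal N(E)\subset\mathbb R^q$ with the following property. Suppose that $\bar y$ solves AOP($c$), that $c\notin\mathcal N(E)$, and that there is an inner direction at $\bar y$. Then there is a vector $l=(1,\lambda)$ such that $l^Tw\ge0$ for every weakly inner direction $w$ at $\bar y$.

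**Proof.** For $q=0$, take $\mathcal N(E)=\emptyset$ and $l=1$. Let $q\ge1$.

The inner directions at a point form an open cone. Fix a countable dense set of unit vectors $d$, and let $\delta\in(0,1)$ range over the rationals. Every lowest point $y$ that has an inner direction satisfies, for some $d$ and $\delta$,

$$y+\{w:\ 0<|w|<\delta,\ \big|\,w/|w|-d\,\big|<\delta\}\subset E. \tag{13}$$

These lowest points can therefore be divided into countably many sets $\Gamma$, each having fixed $d,\delta$ in (13) and diameter less than $\delta$.

Let $y,y'$ be distinct points of one such $\Gamma$. The set in (13) is open, so it does not contain $y'$. The same holds with $y$ and $y'$ interchanged. Hence $(y'-y)/|y'-y|$ is at distance at least $\delta$ from both $d$ and $-d$, and its projection on $d^\perp$ has length at least $\delta/2$. It follows that

$$\Gamma=S(D),\qquad S(s)=s+\gamma(s)d,$$

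where $D\subset d^\perp$ and $\gamma$ is Lipschitz. Extend $\gamma$ to a Lipschitz function on $d^\perp$.

Call $s\in\operatorname{cl}D$ *exceptional* if it is not a density point of $\operatorname{cl}D$, or $\gamma$ is not differentiable at $s$, or $(\pi S)'(s)$ is singular. The image of the exceptional points under $\pi S$ is null. Let $\mathcal N(E)$ be the union of these images over all $\Gamma$.

Now let $\bar y$ be as in the statement. Then $\bar y=S(s)$ for some $\Gamma$ and some nonexceptional $s\in D$. The range of $S'(s)$ is a hyperplane on which $\pi$ is bijective. It therefore has the form $\{w:l^Tw=0\}$ with $l=(1,\lambda)$.

Suppose that $w$ is weakly inner and $l^Tw=-\tau<0$. Then $w+\tau b_0=S'(s)\sigma$ for some $\sigma\in d^\perp$. Since $s$ is a density point of $\operatorname{cl}D$, there are points $s_\epsilon\in D$ with $s_\epsilon=s+\epsilon\sigma+o(\epsilon)$. Thus

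$$S(s_\epsilon)-\epsilon\tau b_0=\bar y+\epsilon(w+o(1)).$$

The right side belongs to $E$ for some arbitrarily small $\epsilon$. This is impossible, because $S(s_\epsilon)$ is a lowest point. ∎

Inner directions will be produced by the following standard consequence of Brouwer's theorem.

**Lemma 4.1.** Let $\Psi$ be a $C^1$ map into $\mathbb R^{1+q}$ whose derivative at $\theta^*$ is onto. Let $C$ be a closed ball about $\theta^*$ in its domain. There is $\rho>0$ such that, if $G$ is continuous and $|G-\Psi|\le\rho$ on $C$, then $G(C)$ contains the ball of radius $\rho$ about $\Psi(\theta^*)$.

**Proof.** For small $\rho$, $\Psi$ has a continuous right inverse $R$, with values in $C$, on the closed ball of radius $2\rho$ about $\Psi(\theta^*)$. If $|y-\Psi(\theta^*)|\le\rho$, the map $w\mapsto y+w-G(R(w))$ takes that ball into itself. At a fixed point, $G(R(w))=y$. ∎

The last lemma is a version for symmetric forms of a known argument about locally linearly dependent operators (Ref. 20). Symmetry lowers the usual bound $r-1$ by one.

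**Lemma 4.2.** Let $B_l$ be a symmetric bilinear form on a real vector space $Y$, depending linearly on a vector $l$ in an $r$-dimensional space. Suppose that, for each $h\in Y$, there is $l\ne0$ with $B_l(h,\cdot)=0$. Then, for each $h$, such an $l$ can be chosen with $\operatorname{rank}B_l\le\max\{r-2,0\}$.

**Proof.** We may assume that the forms do not all vanish. Let $R(h)$ be the space of all functionals $B_l(h,\cdot)$, and let $\varrho=\max_h\dim R(h)$. By hypothesis, $\varrho\le r-1$.

Call $h$ *generic* if $\dim R(h)=\varrho$ and $B_l(h,h)\ne0$ for some $l$. If either property holds at one point of a line in $Y$, it holds at all but finitely many points of that line, because it is implied by the nonvanishing of a polynomial. Hence a generic $h^*$ exists. Moreover, for every $h$, the point $h+t(h^*-h)$ is generic for all small $t\ne0$.

Let $h$ be generic, and let $B_l(h,\cdot)=0$. We claim that $B_l(g,\cdot)\in R(h)$ for every $g$. Choose $l^1,\dots,l^\varrho$ so that the $B_{l^i}(h,\cdot)$ form a basis of $R(h)$. If the claim fails for $g$, the functionals

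$$B_{l^1}(h+tg,\cdot),\ \dots,\ B_{l^\varrho}(h+tg,\cdot),\ B_l(g,\cdot)$$

are independent for small $t$. For $t\ne0$, they all belong to $R(h+tg)$, since $B_l(g,\cdot)=t^{-1}B_l(h+tg,\cdot)$. This contradicts the definition of $\varrho$.

By symmetry, every $B_l(g,\cdot)$ also vanishes at $h$. The elements of $R(h)$ that vanish at $h$ form a space of dimension $\varrho-1$. Thus $\operatorname{rank}B_l\le r-2$.

For arbitrary $h$, apply this to $h+t(h^*-h)$ with $|l|=1$, and let $t\to0$ along a sequence for which $l$ converges. The rank bound is expressed by the vanishing of determinants, so it passes to the limit. ∎

## 5. Proofs for Section 3

We first define $\mathcal N$. For each set $\mathcal O$ in a countable base of the space of processes, put

$$E=\Phi(\mathcal O)+P,\qquad P=\mathbb R_+^{1+j}\times\{0\}. \tag{14}$$

Form the corresponding sets for each of the finitely many problems obtained by deleting some inequality constraints. Let $\mathcal N$ consist of those $c$ whose retained components belong to $\mathcal N(E)$ for at least one of these sets $E$. Then $\mathcal N$ is null.

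A local solution remains a local solution when its inactive constraints are deleted. This deletion does not affect $\mathcal D$ or $r$, and it only removes zero components from the multipliers. We may therefore assume that all constraints are active.

Choose $\mathcal O$ in the base so that it contains $\bar e$ and $\bar e$ is optimal in it. Let $E$ be given by (14). Then $\bar y=\Phi(\bar e)$ solves AOP($c$). Inner directions below refer to this $E$ and $\bar y$.

Let $K\subset\mathbb R^{1+q}$ be the convex cone with the following *generators*:

- **(K1)** the coordinate vectors that generate $P$;
- **(K2)** the vectors $\bar\Phi'\partial\eta$, where $\eta$ solves (9), $\eta(t_1)=\xi\in\tilde X_1$, and $\omega\in\tilde{\mathcal U}$;
- **(K3)** the vectors $\bar\Phi'\partial\eta$, where $\dot\eta=\bar f_x\eta+f(t,\bar x,v)-\bar f$, $\eta(t_1)=0$, and $v\in\mathcal V$.

If $\dot\eta=\bar f_x\eta+\varphi$, differentiation of $p_l^T\eta$ gives

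$$l^T\bar\Phi'\partial\eta=[\bar{\mathcal L}_{x_1}(l)+p_l(t_1)^T]\eta(t_1)+\int_Tp_l^T\varphi\,dt. \tag{15}$$

Consequently,

$$\Lambda=\{l:\ l^T\kappa\ge0\text{ for all }\kappa\in K\},\qquad \Lambda_0=K^\perp. \tag{16}$$

Since (11) is linear in $l$, there is a symmetric bilinear map $B:\mathcal Y\times\mathcal Y\to\mathbb R^{1+q}$ with $J_2(h,g;l)=l^TB(h,g)$ for all $l$.

Generators of type (K3) are realized through the relaxed equation

$$\dot x=f(t,x,u)+\sum_i\gamma_i[f(t,x,v_i)-f(t,x,u)],\qquad \gamma_i\ge0,\quad\sum_i\gamma_i\le1, \tag{17}$$

with finitely many $v_i\in\mathcal V$. Fix $\rho_0>0$ such that the closed ball of radius $2\rho_0$ about each $\bar x(t)$ lies in $X$. On these balls, $f$ is Lipschitz in $x$, with constant proportional to $\zeta(t)$. The next lemma is the usual chattering approximation (Ref. 21), with parameters.

**Lemma 5.1.** Let Assumption 2.1 hold. Suppose that an initial state in $X_1$, a control $u_\theta\in\mathcal U$, and weights $\gamma_i(\theta)$ depend continuously on $\theta$ in a compact metric space, the control being continuous in measure. Suppose that the solutions $x_\theta$ of (17) stay within $\rho_0$ of $\bar x$ on $T$. For each $\delta>0$, there is a continuous family of processes $\hat e_\theta=(\hat x_\theta,\hat u_\theta)$ such that $|\hat x_\theta-x_\theta|\le\delta$ on $T$, and $\hat u_\theta=u_\theta$ outside a set of measure $(t_2-t_1)\sum_i\gamma_i(\theta)$.

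**Proof.** Divide $T$ into $M$ equal cells. In each cell, use the controls $v_1,v_2,\dots$ on consecutive intervals of relative lengths $\gamma_1(\theta),\gamma_2(\theta),\dots$, and use $u_\theta$ on the remainder. The resulting $\hat u_\theta$ belongs to $\mathcal U$ and is continuous in measure as a function of $\theta$.

Let $\chi_i$ be the indicator of the intervals assigned to $v_i$. The function $\chi_i-\gamma_i$ is bounded by one and has mean zero on each cell. Thus, for continuous $\varphi$,

$$\int_{t_1}^t(\chi_i-\gamma_i)\varphi\,ds\to0\qquad(M\to\infty),$$

uniformly in $t$ and $\theta$. By density, the convergence is also uniform for $\varphi$ in a compact subset of $L_1$.

Gronwall's inequality and dominated convergence show that $x_\theta$ is continuous in $\theta$. Hence the functions $f(\cdot,x_\theta,v_i)-f(\cdot,x_\theta,u_\theta)$ form a compact subset of $L_1$. Therefore

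$$x_\theta(t)-x_\theta(t_1)-\int_{t_1}^tf(s,x_\theta,\hat u_\theta)\,ds\to0$$

uniformly. By Gronwall's inequality, for large $M$ the solution $\hat x_\theta$ with control $\hat u_\theta$ and initial state $x_\theta(t_1)$ exists on $T$. It is continuous in $\theta$ and converges uniformly to $x_\theta$. ∎

Given finite lists of directions $g_i\in\mathcal D$ and generators $\kappa_i$, define the polynomial map

$$\Psi(\alpha,\beta)=\tfrac12B(g_\alpha,g_\alpha)+\sum_i\beta_i\kappa_i,\qquad g_\alpha=\sum_i\alpha_ig_i. \tag{18}$$

**Lemma 5.2.** Let Assumptions 2.1 and 2.2 hold. If all coordinates of $\theta^*=(\alpha^*,\beta^*)$ are positive and $\Psi'(\theta^*)$ is onto, then $\Psi(\theta^*)$ is an inner direction.

**Proof.** Let $\theta=(\alpha,\beta)$ range over a closed ball $C$ about $\theta^*$ in the positive orthant. All estimates below are uniform on $C$.

Write $g_\alpha=(\eta_\alpha,\omega_\alpha)$. Let $s_\beta\in P$ be the $\beta$-weighted sum of the generators of type (K1). Let $(\xi_\beta,\omega_\beta)$ be the weighted sum of the pairs $(\xi,\omega)$ belonging to generators of type (K2). Let $\eta_\beta$ be the weighted sum of the functions $\eta$ belonging to generators of types (K2) and (K3).

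Solve (17) with

$$x(t_1)=\bar x(t_1)+\epsilon\eta_\alpha(t_1)+\epsilon^2\xi_\beta,\qquad u=\bar u+\epsilon\omega_\alpha+\epsilon^2\omega_\beta,$$

and with weights $\gamma_i=\epsilon^2\beta_i$ for the generators of type (K3). For small $\epsilon$, convexity of $\tilde X_1$ and $\tilde{\mathcal U}$ gives $x(t_1)\in X_1$ and $u\in\mathcal U$. It also shows that the segment from $\bar u(t)$ to $u(t)$ lies in $U$. By Gronwall's inequality, the solution exists on $T$ and $x-\bar x=O(\epsilon)$.

Expand $f(t,x,u)$ to second order about $(\bar x,\bar u)$. The remainder is $o(\epsilon^2)$ in $L_1$, by continuity of the second derivatives and dominated convergence. The sum in (17) differs from $\sum_i\gamma_i[f(t,\bar x,v_i)-\bar f]$ by $O(\epsilon^3)$ in $L_1$. Gronwall's inequality now gives first $x=\bar x+\epsilon\eta_\alpha+O(\epsilon^2)$, and then

$$x=\bar x+\epsilon\eta_\alpha+\epsilon^2(\eta_\beta+\tfrac12\vartheta_\alpha)+o(\epsilon^2), \tag{19}$$

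where

$$\dot\vartheta_\alpha=\bar f_x\vartheta_\alpha+\bar f''(g_\alpha,g_\alpha),\qquad \vartheta_\alpha(t_1)=0 .$$

By (11) and (15),

$$\bar\Phi''(\partial\eta_\alpha,\partial\eta_\alpha)+\bar\Phi'\partial\vartheta_\alpha=B(g_\alpha,g_\alpha).$$

Apply Lemma 5.1 with $\delta=\epsilon^3$. The resulting processes $\hat e_\theta$ tend to $\bar e$ as $\epsilon\to0$, so they lie in $\mathcal O$ for small $\epsilon$. By (10), the vector $s_\theta=-\epsilon\bar\Phi'\partial\eta_\alpha+\epsilon^2s_\beta$ belongs to $P$. Thus $\Phi(\hat e_\theta)+s_\theta$ belongs to $E$ and is continuous in $\theta$. By (19),

$$\Phi(\hat e_\theta)+s_\theta=\bar y+\epsilon^2\Psi(\theta)+o(\epsilon^2).$$

Lemma 4.1 gives a fixed ball $W$ about $\Psi(\theta^*)$ such that $\bar y+\epsilon^2W\subset E$ for all small $\epsilon$. ∎

**Proof of Theorem 3.1.** (i) If $r\ge1$, choose the sign of a nonzero element of $\Lambda_0$. If $r=0$, then (16) shows that finitely many generators $\kappa_i$ span $\mathbb R^{1+q}$.

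Suppose that the assertion fails for some $h$. The convex cone generated by $K$ and $B(h,h)$ then has trivial dual, so it is all of $\mathbb R^{1+q}$. In particular, it contains $-\frac12B(h,h)-\sum_i\kappa_i$. After enlarging the list of generators, we obtain a zero of (18), with $g_1=h$ as the only direction, at a point whose coordinates are all positive. Lemma 5.2 makes $0$ an inner direction. This is impossible at a lowest point.

(ii) Suppose first that, for each $h\in\mathcal Y$, some nonzero $l\in\Lambda_0$ annihilates $B(h,\mathcal Y)$. Then Lemma 4.2 gives (b).

Otherwise, by (16), there is $h_0\in\mathcal Y$ with

$$\operatorname{span}K+B(h_0,\mathcal Y)=\mathbb R^{1+q}. \tag{20}$$

Choose finite lists $g_i\in\mathcal D$ and $\kappa_i$ such that $h_0$ lies in the span of the $g_i$, and the vectors $B(h_0,g_i)$ and $\kappa_i$ span $\mathbb R^{1+q}$. These properties persist when the lists are enlarged.

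The derivative of (18) is onto at any point with $g_\alpha=h_0$. Hence some minor of order $1+q$ of $\Psi'$ is a nonzero polynomial, and $\Psi'$ is onto on a dense subset of the positive orthant. By Lemma 5.2, inner directions exist, and every value of $\Psi$ on the closed orthant is a limit of inner directions.

Any given critical direction, and any finite set of generators, can be added to the lists. Thus, for all $h\in\mathcal D$ and $\kappa\in K$, the vector $\frac12B(h,h)+\kappa$ is a limit of inner directions. Since $c\notin\mathcal N$, Theorem 4.1 supplies one vector $l=(1,\lambda)$ such that

$$\tfrac12J_2(h;l)+l^T\kappa\ge0,\qquad h\in\mathcal D,\quad\kappa\in K.$$

Setting $h=0$ gives $l\in\Lambda$, and setting $\kappa=0$ gives (12). This proves (a).

(iii) If (a) holds, we are done. Otherwise, (b) gives a two-sided multiplier $l$ whose second variation has rank at most one. Such a form is semidefinite, so one of $\pm l$ satisfies (12). ∎

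**Proof of Theorem 3.2.** The construction encodes the binary digits of $c$ in the trajectory, as in the counterexamples to Sard's theorem (Ref. 13).

Choose smooth functions $\chi,\varpi:\mathbb R\to[0,1]$ as follows. The function $\chi$ equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. The function $\varpi$ equals $1$ on $[\frac13,\frac23]$ and vanishes outside $[\frac14,\frac34]$.

Let $Q:\mathbb R^{k-1}\to\mathbb R^k$ have components that are quadratic forms of trace zero. If $k\ge4$, choose them linearly independent. This is possible because then $k(k-1)/2-1\ge k$.

The state is

$$x=(a,\mu,z,z_0)\in\mathbb R^{k-1}\times\mathbb R^k\times\mathbb R^k\times\mathbb R=X .$$

Initially, $a$ is free and the other components vanish. Take $U=(-2,2)^k$ and $T=[0,1]$. For $\nu=1,2,\dots$, put

$$T_\nu=[1-2^{1-\nu},1-2^{-\nu}),\qquad \chi_\nu(a)=1-\chi(\nu^6|a|^2).$$

On the first half of $T_\nu$, let

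$$\dot\mu=2^{\nu+3}\nu^{-2}u .$$

On the second half, let

$$\dot z_i=2\chi(\nu^2\mu_i)\chi_\nu(a),\qquad \dot z_0=2^{\nu+1}\nu^{-6}\sum_{i=1}^k\varpi(\nu^2\mu_i).$$

All derivatives not specified are zero. The cost and the constraint are

$$\phi_0=z_0(1)-|a(1)|^2,\qquad \psi=z(1)+Q(a(1)).$$

Assumptions 2.1 and 2.2 hold with $\zeta$ equal to a fixed multiple of $2^\nu\nu^{-2}$ on $T_\nu$.

For any process, let $\mu^\nu$ be the constant value of $\mu$ on the second half of $T_\nu$. Then

$$z_i(1)=\sum_\nu2^{-\nu}\chi(\nu^2\mu_i^\nu)\chi_\nu(a),\qquad z_0(1)=\sum_\nu\nu^{-6}\sum_i\varpi(\nu^2\mu_i^\nu). \tag{21}$$

Suppose that the cost is negative. Then $a\ne0$, so $\chi_\nu(a)\ne0$ for only finitely many $\nu$. For each such $\nu$,

$$z_0(1)<|a|^2<\nu^{-6}.$$

By (21), this forces $\nu^2\mu_i^\nu\notin[\frac13,\frac23]$, and hence $\chi(\nu^2\mu_i^\nu)\in\{0,1\}$, for every $i$. Thus $\psi$ lies in the range of one of the maps

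$$a\mapsto Q(a)+\sum_{\nu=1}^M2^{-\nu}\beta_\nu\chi_\nu(a),\qquad M\ge1,\quad\beta_\nu\in\{0,1\}^k .$$

These are countably many smooth maps from $\mathbb R^{k-1}$ to $\mathbb R^k$. The union $Z$ of their ranges is null.

Let $c\in[0,1]^k\setminus Z$, and write $c=\sum_\nu2^{-\nu}\beta_\nu$ with $\beta_\nu\in\{0,1\}^k$. On the first half of $T_\nu$, each component of $\mu$ can be changed by any amount up to $4\nu^{-2}$ in absolute value. So there is a process with $a=0$ and $\mu^\nu=\nu^{-2}\beta_\nu$ for all $\nu$. It has $\psi=c$ and cost zero. Since $c\notin Z$, it is a global solution.

Along this process, $\bar f_x$ and $\bar f''$ vanish. The adjoint is constant, and its $a$- and $\mu$-components are zero. Hence $\mathcal H$ is independent of $u$, and (5)–(8) hold whenever $l_0\ge0$. This proves (i).

Every constant variation $\eta_a$ of $a$, with $\omega=0$, is critical, and

$$J_2(h;l)=2\big[l_\psi^TQ(\eta_a)-l_0|\eta_a|^2\big].$$

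If $l_0>0$, this form has negative trace, which proves (ii). If $l_0=0$, it has trace zero and can be nonnegative only if it vanishes. For $k\ge4$, that forces $l_\psi=0$, which proves (iii). ∎

## 6. Necessary Conditions for Strong Variations

Suppose now that $X_1$ is convex and that $\mathcal U$ is itself switchable. Take

$$\tilde X_1=X_1-\bar x(t_1),\qquad \tilde{\mathcal U}=\{0\},\qquad \mathcal V=\mathcal U. \tag{22}$$

Condition (7) is then void, so no derivative with respect to $u$ is needed. Condition (8) is the minimum principle in integral form.

By switching on subintervals, we see that a two-sided multiplier must satisfy $\mathcal H(t,\bar x,v,p_l)=\bar{\mathcal H}(t,p_l)$ almost everywhere, for every $v\in\mathcal U$. Thus $r=0$ unless the solution is abnormal and totally singular in this sense. The next theorem extends Clarke's almost-everywhere calmness result (Ref. 14) to equality constraints at such solutions with $r=0$.

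**Theorem 6.1.** Let Assumption 2.1 hold, let $X_1$ be convex, and let $\mathcal U$ be switchable. Let $\mathcal N$ be the null set constructed in Section 5. Suppose that $c\notin\mathcal N$ and that $\bar e$ is a local solution of OCP($c$) for which $r=0$ under (22). Then there is a multiplier $l=(1,\lambda)$ with the following property. For every $\delta>0$, all processes $e$ sufficiently near $\bar e$ that satisfy (2) at a level $c'$ sufficiently near $c$ obey

$$\phi_0(e)\ge\phi_0(\bar e)-\lambda^T(c'-c)-\delta|c'-c|. \tag{23}$$

**Proof.** We again delete the inactive constraints and use $E$, $\bar y$, and $K$ from Section 5. Since $r=0$, the cone $K$ has nonempty interior. Fix $\kappa\in\operatorname{int}K$. Write $\kappa=\sum_i\beta_i^*\kappa_i$, where the generators $\kappa_i$ span $\mathbb R^{1+q}$ and all $\beta_i^*>0$.

Consider processes $e_\nu=(x_\nu,u_\nu)\to\bar e$, numbers $\epsilon_\nu\downarrow0$, and vectors $s_\nu\in P$ such that

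$$\Phi(e_\nu)+s_\nu=\bar y+\epsilon_\nu(w+o(1)). \tag{24}$$

For $\beta$ in a closed ball about $\beta^*$ in the positive orthant, solve (17) with control $u_\nu$, weights $\epsilon_\nu\beta_i$ for the generators of type (K3), and initial state

$$x_\nu(t_1)+\epsilon_\nu\sum\beta_i[\bar x(t_1)+\xi_i-x_\nu(t_1)].$$

The sum is over the generators of type (K2). For large $\nu$, this state lies in $X_1$ by convexity.

Gronwall's inequality gives $x-x_\nu=O(\epsilon_\nu)$. The quotient $(x-x_\nu)/\epsilon_\nu$ solves a linear equation with coefficient

$$\int_0^1f_x(t,x_\nu+\sigma(x-x_\nu),u_\nu)\,d\sigma$$

and forcing term $\sum\beta_i[f(t,x,v_i)-f(t,x,u_\nu)]$. By dominated convergence, these tend in $L_1$ to $\bar f_x$ and $\sum\beta_i[f(t,\bar x,v_i)-\bar f]$, uniformly in $\beta$. The initial value tends to $\sum\beta_i\xi_i$. Hence the quotient tends uniformly to $\eta_\beta$, in the notation of the proof of Lemma 5.2.

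Apply Lemma 5.1 with accuracy $\epsilon_\nu^2$. For large $\nu$, we obtain processes $\hat e_\beta\in\mathcal O$, continuous in $\beta$. Since $\Phi$ is $C^1$,

$$\Phi(\hat e_\beta)+s_\nu+\epsilon_\nu s_\beta=\bar y+\epsilon_\nu\Big(w+\sum_i\beta_i\kappa_i+o(1)\Big).$$

By Lemma 4.1, there is a ball $W$ about $\kappa$, independent of the sequences and of $w$, such that $\bar y+\epsilon_\nu(w+W)\subset E$ for large $\nu$.

Thus $w+\kappa$ is weakly inner. Taking $e_\nu=\bar e$, $s_\nu=0$, $w=0$, and an arbitrary sequence $\epsilon_\nu$ shows that $\kappa$ is inner. Theorem 4.1 now gives $l=(1,\lambda)$ such that $l^T(w+\kappa)\ge0$ for every $\kappa\in\operatorname{int}K$ and every $w$ occurring in (24). Taking $w=0$ gives $l\in\Lambda$. Letting $\kappa\to0$ gives

$$l^Tw\ge0\qquad\text{whenever (24) holds.} \tag{25}$$

Suppose that (23) fails for some $\delta$. Then there are levels $c^\nu\to c$ and processes $e_\nu\to\bar e$, satisfying (2) at these levels, that violate (23). By local optimality, $\epsilon_\nu=|c^\nu-c|>0$ for large $\nu$. Pass to a subsequence along which $(c^\nu-c)/\epsilon_\nu\to d$. Then (24) holds, for suitable $s_\nu\in P$, with $w=(-\lambda^Td-\delta,\,d)$. Since $l^Tw=-\delta$, this contradicts (25). ∎

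**Remark 6.1.** No order of variation is specified in (24). The processes $e_\nu$ may come from parabolic curves in a curved control set, from needle variations of any order, or from approximations to the relaxed variations in Section 6 of Ref. 1. Under the hypotheses of Theorem 6.1, every resulting inequality of the form (25) holds with the same normal multiplier.
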